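# On Truthful Restricted Envy-Free Pricing for Arbitrary Bidders

Claude

*Autonomous unpublished manuscript*

A Walrasian equilibrium posts one price per good and gives every bidder a favorite bundle at those prices. When valuations are private, however, bidders can profit by understating demand. **Restricted Envy-Free Pricing** (REFP), introduced by Areyan Viqueira, Greenwald and Naroditskiy, requires only that the winners receive favorite bundles. We show that in large markets this relaxation reconciles a single price vector with exact truthfulness, and we determine the cost in welfare.

Consider $n$ goods, and suppose that no bidder wants more than a $1/K$ fraction of the supply of any good. For otherwise arbitrary monotone valuations, we give a universally truthful mechanism that always outputs a REFP and loses, in expectation, an $O(\sqrt{n\log(2n)/K})$ fraction of the optimal welfare. It needs no prior, no bound on values, and no genericity assumption. Its running time is exponential in $n$.

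Conversely, whenever $K\ge 10^4\cdot4^n$, there are markets in which every universally truthful REFP mechanism for arbitrary valuations loses $\Omega(\sqrt{n/K})$. The optimal worst-case loss is therefore $\Theta(1/\sqrt K)$ for each fixed $n$, and for large $K$ its dependence on $n$ is determined up to a factor $O(\sqrt{\log 2n})$. Deterministic truthful REFP mechanisms, and truthful mechanisms that also make losers envy-free, can be forced to lose a constant fraction however large $K$ is.

## 1 INTRODUCTION

In a **centralized combinatorial matching market**, a market maker sells copies of $n$ goods to $m$ bidders. Areyan Viqueira et al. [2017] study such markets under item pricing, with no price discrimination. Since a Walrasian equilibrium need not exist, they propose REFP, in which unsold goods may have positive prices and the envy of losers is ignored. Their algorithms take the valuations as input, and they leave open the setting in which valuations are unknown.

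This paper takes up that question for arbitrary valuations. These include their size-interchangeable bidders, as well as ad exchange agents that manage many campaigns at once.

The difficulty is that a bidder who influences a common price can gain by reducing its demand [Ausubel et al., 2014]. The VCG mechanism avoids this by giving up common item prices. Another approach keeps the prices and accepts approximate incentives [Roberts and Postlewaite, 1976; Azevedo and Budish, 2019]. Random halving is exactly truthful, but charges the two halves different prices [Baliga and Vohra, 2003; Segal-Halevi et al., 2018].

Two lines of work come closest to ours. First, one can discard a sample of bidders and post the sample's prices to the rest [Devanur and Hayes, 2009]. For single-minded bidders, the analysis of Agrawal et al. [2014] gives a loss of $\tilde O((n/K)^{1/3})$. They improve the exponent to $1/2$ by changing the prices over time. Hsu et al. [2016] and Teng and Wang [2026] study static prices learned from separate samples of a distribution. Second, consensus estimates [Goldberg and Hartline, 2003] and cross-checking [Ha and Hartline, 2012] compute a statistic from all bids and reject the bidders for whom agreement on it cannot be certified. These techniques were developed for revenue maximization with single-parameter bidders.

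We prove three results.

1. One price vector suffices for a loss of $O(\sqrt{n\log(2n)/K})$, with universal truthfulness and arbitrary valuations (Theorem 3.4). The bound does not depend on the number of bidders or on the number of copies in a bundle.
2. For $K\ge10^4\cdot 4^n$, a worst-case loss of $\Omega(\sqrt{n/K})$ is unavoidable (Theorem 4.2). This holds for all universally truthful REFP mechanisms on arbitrary valuations, including those in which winners influence the prices.
3. Already with one good, both randomization and the exemption of losers are necessary for the loss to vanish (Theorems 5.1 and 5.2).

Our mechanism lets a discarded sample propose prices, and lets all bids choose among the proposals by cross-checking. The sample is too small to estimate demand to the accuracy we need, so we must show that it proposes good prices anyway. The key fact is geometric. At a random supply vector, the set of bidders who are indifferent at the clearing price is *spread*, in the sense used in work on sunflowers and thresholds [Alweiss et al., 2021; Frankston et al., 2021]. We prove this with mixed volumes.

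Section 2 presents the model, and Section 3 the mechanism. Section 4 proves the lower bound, and Section 5 treats two special cases. Two lemmas are proved in the appendix.

## 2 MODEL AND SOLUTION CONCEPTS

A **market** has $n$ goods, $m$ bidders, $N_i$ copies of good $i$, and a public cap $\Delta$ on the number of copies of each good that a bidder can use. A **bundle** is a vector in $\{0,\dots,\Delta\}^n$. The **depth** of the market is
$$K=\lfloor \min_i N_i/\Delta\rfloor,$$
which we assume is positive.

Bidder $j$ has a private monotone **valuation** $V_j$ on bundles, with $V_j(0)=0$. At prices $p\ge0$, its **utility** for bundle $x$ is $V_j(x)-p\cdot x$, and it **demands** the bundles of maximum utility. An **outcome** $(X,p)$ consists of prices and bundles $X_j$ with $\sum_jX_j\le \vec N$. Its **welfare** is $\sum_jV_j(X_j)$, and OPT denotes the maximum welfare.

*Definition 2.1.* An outcome is an **Envy-Free Pricing** (EFP) if every bidder demands its bundle. It is a **Restricted Envy-Free Pricing** (REFP) if every **winner**, meaning every bidder with $X_j\ne0$, demands its bundle.

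*Definition 2.2.* A deterministic **REFP mechanism** maps each profile of reported valuations to a REFP for those reports, and charges bidder $j$ the amount $p\cdot X_j$. It is **truthful** if reporting one's true valuation is a dominant strategy. A **universally truthful** REFP mechanism is a distribution over truthful ones. Its **loss** is the supremum of $1-\mathbb E[\text{welfare}]/\mathrm{OPT}$ over profiles with $\mathrm{OPT}>0$.

Our hard profiles use bidders who hold several **campaigns**. Each campaign earns a reward if it is given one copy of a specified good, and a bidder assigns its copies to its best campaigns. Bidders may report any valuation.

*Example 2.3.* (Demand reduction) One good has two copies. Bidder $Y$ has campaigns with rewards 4 and 3, and bidder $Z$ has one with reward 2. At the lowest Walrasian price, 2, bidder $Y$ buys both copies and has utility 3. If $Y$ hides its second campaign, the lowest Walrasian price falls to 0 and its utility rises to 4.

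## 3 TRUTHFUL COMPUTATION OF REFP

In this section we rescale the unit of each good so that its supply is $K$. Every bundle then lies in $[0,1]^n$. To represent unsold goods, we add $K$ dummies, each with bundle set $\{0,1\}^n$ and valuation zero. Bidders and dummies together form the set $I$ of **participants**.

### 3.1 Finding Candidate Prices

We first fix a rule for breaking ties. The construction is the mixed subdivision of Huber and Sturmfels [1995]. Baldwin and Klemperer [2019] use related geometry to study the existence of equilibria.

A **trader** is a nonempty polytope of triples $(x,v,v')\in\mathbb R^n\times\mathbb R\times\mathbb R$. Its **domain** is its projection to $x$. At an **extended price** $q=(p,p')\in\mathbb R^n\times\mathbb R^n$, the trader lexicographically maximizes $(v-p\cdot x,\ v'-p'\cdot x)$. Its **cell** at $q$ is the set of $x$-coordinates of the maximizers. We use three facts.

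* **Sums.** The cell of a Minkowski sum of traders is the sum of their cells.
* **Restriction.** If $x$ is restricted to a box that meets the cell at $q$, the new cell at $q$ is the old cell intersected with the box.
* **Tiling.** Only finitely many $q$ have full-dimensional cells. These cells have disjoint interiors and cover the domain up to measure zero.

The first two are immediate. For the third, the upper facets in coordinates $(x,v)$ tile a full-dimensional domain, and their slopes give $p$. Over each such facet, the upper facets in coordinates $(x,v')$ tile it further, and their slopes give $p'$.

Participant $j$ is the trader $\operatorname{conv}\{(x,V_j(x),\tau_j\cdot x)\}$, where $x$ ranges over its bundles and $\tau_j$ is a public vector. Write $C_j(q)$ for its cell, and $C(q)=\sum_{j\in I}C_j(q)$. We choose the vectors $\tau_j$ so that, for all reports and all $q$,
$$\dim C(q)=\sum_j\dim C_j(q).\tag{1}$$
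To see that this is possible, let $L_j$ be the direction space of $C_j(q)$. Then $\tau_j-p'\perp L_j$, so a relation $\sum_ja_j=0$ with $a_j\in L_j$ implies $\sum_j\tau_j\cdot a_j=0$. Over all reports, only finitely many tuples $(L_j)$ can occur. For each dependent tuple fix one nontrivial relation, and choose $(\tau_j)$ outside the resulting hyperplanes.

When $C(q)$ is full-dimensional, define its **marginal set** $T(q)=\{j:\dim C_j(q)>0\}$. By (1), $|T(q)|\le n$, so $C(q)$ has $\ell_\infty$-diameter at most $n$.

*Definition 3.1.* A random set $T$ is **$\kappa$-spread** if $\Pr[J\subseteq T]\le\kappa^{-|J|}$ for every set $J$.

**Lemma 3.2.** *Let $Q\subseteq[0,K]^n$ be an axis-parallel cube of side $2t$, where $t\ge n$. The marginal set of the cell containing a uniformly random point of $Q$ is $(t/2n)$-spread.*

*Proof.* Fix $J\subseteq I$ of size $h$. We may assume $1\le h\le n$. For nonempty compact convex sets $A_0$ and $(A_j)_{j\in J}$, define
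$$M(A_0,(A_j))=\sum_{U\subseteq J}(-1)^{h-|U|}\operatorname{vol}\Big(A_0+\sum_{j\in U}A_j\Big).$$
By Minkowski's theorem, $\operatorname{vol}(A_0+\sum_j\alpha_jA_j)$ is a polynomial in $\alpha\ge0$. Its coefficients are positive multiples of mixed volumes, which are nonnegative and monotone under inclusion [Schneider, 2014, §5.1]. The quantity $M$ is the sum of the coefficients of the monomials that involve every $\alpha_j$. Hence $M$ is nonnegative and monotone.

Let $Q'=Q-[0,h]^n$, a cube of side $2t+h$. Let trader 0 be the sum of the participants outside $J$, restricted to $Q'$. It is nonempty, because the domain of the whole market contains $[0,K]^n$. Put $M(q)=M(C_0(q),(C_j(q))_{j\in J})$.

Applying the tiling property for each $U$ shows that $\sum_qM(q)$ is the value of $M$ at the traders' domains. These domains lie in $Q'$ and in unit cubes, so
$$\sum_qM(q)\le\sum_{u=0}^h(-1)^{h-u}\binom hu(2t+h+u)^n\le n^h(2t+2h)^{n-h}.$$
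The last step is the mean value theorem for finite differences.

Now let $C(q)$ be a full-dimensional cell that meets $Q$ and has $J\subseteq T(q)$. By restriction, $C_0(q)=Q'\cap\sum_{j\in I\setminus J}C_j(q)$. Therefore
$$C(q)\cap Q\subseteq C_0(q)+\sum_{j\in J}C_j(q).$$
By (1), every term of $M(q)$ with $U\ne J$ vanishes. Thus $\operatorname{vol}(C(q)\cap Q)\le M(q)$. Summing over these cells gives
$$\Pr[J\subseteq T]\le\frac{n^h(2t+2h)^{n-h}}{(2t)^n}\le\Big(\frac{n\,e^{n/t}}{2t}\Big)^h\le\Big(\frac{2n}t\Big)^h.\qquad\square$$

We use the following published result.

**Spread Lemma** [Frankston et al., 2021, building on Alweiss et al., 2021]. *There is an absolute constant $c_0$ with the following property. Let $\nu$ be a $\kappa$-spread distribution on subsets of size at most $n$ of a finite set. If each element is sampled independently with probability $\rho\ge c_0\ln(2n)/\kappa$, then with probability at least $1/2$ the sample contains a set in the support of $\nu$.*

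We need a weighted version. Let $H=\max\{11,\ 24c_0\ln(2n)\}$.

**Lemma 3.3.** *Let $\mu$ be a $\kappa$-spread distribution on sets of size at most $n$, and let $S$ contain each element independently with probability $\varepsilon$. If $\varepsilon\kappa\ge kH$ for an integer $k\ge1$, then with probability at least $1-4^{-k}$,*
$$\sum_{T\subseteq S}\mu(T)\,\varepsilon^{-|T|}\ \ge\ 2^{-n-7}(\varepsilon\kappa)^{-n}.$$

The proof, which applies the Spread Lemma to a random thinning of $\mu$, is in the appendix.

Given a sample $S\subseteq I$, call $q$ a **candidate** if $\sum_{j\in S}C_j(q)$ is full-dimensional. By (1), this holds exactly when $C(q)$ is full-dimensional and $T(q)\subseteq S$. In that case $C(q)$ is a translate of the sample's cell. Hence the candidates, their marginal sets, and their volumes depend only on the reports in $S$.

### 3.2 Agreeing on a Price, Given the Candidates

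Set $\varepsilon=\sqrt{nH/K}$. If $\varepsilon>1/36$, the guarantee below is vacuous and the mechanism allocates nothing. Otherwise it has stages $k=1,\dots,k^*$, with
$$t_k=2^{k+1}\varepsilon K=2^{k+1}nH/\varepsilon,\qquad b_k=(K-4t_k,\dots,K-4t_k),$$
where $k^*$ is the largest index with $9t_k\le K$. Note that $t_k\ge n+2$. Stage $k$ looks for a price at which total demand is close to $b_k$.

In stage $k$, each candidate $q$ and a null option $\bot$ receive the weights
$$w_k(q)=\frac{\operatorname{vol}C(q)}{(2t_k)^n}\,\varepsilon^{-|T(q)|},\qquad w_k(\bot)=e^{-knH}.$$
Each also receives an independent exponential **clock** whose rate is its weight. Formally, we list the options in a canonical order and divide a sequence of standard exponentials, drawn in advance, by their weights. Ties between clocks are broken in that order. Combining a random order with a random radius, as we do next, follows Calinescu et al. [2005].

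---
**ALGORITHM 1:** The leader $\operatorname{lead}_k(J,r)$.

**Input:** Stage $k$, set of participants $J$, radius $r$

1. Declare a candidate $q$ eligible if $\sum_{j\in J}C_j(q)$ is within $\ell_\infty$-distance $r$ of $b_k$. The option $\bot$ is always eligible.
2. Output the eligible option with the earliest clock.

---
**ALGORITHM 2:** Truthful REFP.

**Input:** Reported valuations

**Output:** An outcome $(X,p)$

1. Put each participant in $S$ independently with probability $\varepsilon$. Bidders in $S$ receive nothing.
2. Compute the candidates. For each stage $k$, draw the clocks and a uniform radius $r_k\in[t_k,2t_k]$.
3. For each bidder $j\notin S$, go through the stages in order. In stage $k$, compare $\operatorname{lead}_k(I\setminus\{j\},r_k-1)$ with $\operatorname{lead}_k(I\setminus\{j\},r_k+1)$.
   * If they differ, reject $j$.
   * If both equal a candidate $q=(p,p')$, accept $j$ at $q$.
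   * If both equal $\bot$, go to the next stage, and reject $j$ if none remains.
4. Give each accepted bidder the unique bundle in $C_j(q)$, and announce $p$. If nobody is accepted, announce zero prices.

---

### 3.3 Finding Restricted Envy-Free Pricings

**Theorem 3.4.** *Algorithm 2 is a universally truthful REFP mechanism with loss at most*
$$200\,\varepsilon=O\Big(\sqrt{n\log(2n)/K}\Big).$$
*Moreover, on every profile, each bidder receives a demanded bundle with probability at least $1-200\varepsilon$. The largest unsold fraction of a positively priced good has expectation at most $200\varepsilon$.*

*Proof.* Call $\operatorname{lead}_k(I,r_k)$ the **true leader** of stage $k$.

*One price.* Removing a bidder changes each distance in Algorithm 1 by at most 1. So the eligible sets for
$$(I,r_k-2),\quad(I\setminus\{j\},r_k-1),\quad(I,r_k),\quad(I\setminus\{j\},r_k+1),\quad(I,r_k+2)\tag{2}$$
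are nested in this order. If the second and fourth have the same leader, it is the true leader. Every accepted bidder is therefore accepted at the same $q$, namely the first true leader other than $\bot$.

*Feasibility.* Suppose this happens in stage $k$. The cell $C(q)$ is within $2t_k$ of $b_k$ and has diameter at most $n$. Hence
$$C(q)\subseteq[K-6t_k-n,\ K-2t_k+n]^n,\tag{3}$$
and total demand for each good is less than $K$. No price is negative, since the $K$ dummies alone would demand $K$ units of a negatively priced good. Each accepted bidder demands its bundle at $p$, so the outcome is a REFP.

*Truthfulness.* Fix the random choices. A sampled bidder receives nothing whatever it reports. For any other bidder, neither acceptance nor the price it faces depends on its own report. If accepted, it receives a bundle that maximizes its reported utility. Reporting truthfully is therefore optimal.

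For the remaining claims, fix the profile. We bound three kinds of failure in stage $k$. Write $t=t_k$, and let $W(r)$ be the total weight of the options eligible for $(I,r)$.

A full-dimensional cell becomes a candidate with probability $\varepsilon^{|T(q)|}$. The cells within $2t+2$ of $b_k$ have disjoint interiors and lie in a cube of side $6t$. Thus
$$\mathbb E\,[W(2t+2)-w_k(\bot)]\le3^n.\tag{4}$$

*Disagreement.* Call the stage **unstable** if the first and last sets in (2) have different leaders. Given $S$ and $r_k$, this has probability
$$1-\frac{W(r_k-2)}{W(r_k+2)}\le\ln\frac{W(r_k+2)}{W(r_k-2)}.$$
Averaging over $r_k$ gives at most $\frac4t\ln\big(W(2t+2)/w_k(\bot)\big)$. By (4) and Jensen's inequality, the stage is unstable with probability at most
$$\frac4t\ln\big(1+3^ne^{knH}\big)\le\frac{8knH}t=\frac{4k\varepsilon}{2^k}.$$
The sum over all stages is at most $8\varepsilon$.

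*No price.* Apply Lemma 3.2 to the cube of side $2t$ centered at $b_k$. Its marginal set has a $\kappa$-spread distribution $\mu$, with $\varepsilon\kappa=2^kH\ge kH$. Every candidate whose cell meets the cube is eligible for $(I,r_k)$. These candidates have total weight at least $\sum_{T\subseteq S}\mu(T)\varepsilon^{-|T|}$. By Lemma 3.3, with probability at least $1-4^{-k}$ this weight is at least
$$2^{-n-7}(2^kH)^{-n}\ge4^kw_k(\bot).$$
The inequality holds because $H\ge11\ln2+\ln H$. So the true leader is $\bot$ with probability at most $2\cdot4^{-k}$.

*Too much demand in the sample.* Call a candidate $q$ **crowded** if the participants in $S\setminus T(q)$ together demand more than $t$ of some good at $q$. Fix a full-dimensional cell within $2t$ of $b_k$. The participants outside $T(q)$ demand fixed points of $[0,1]^n$, whose sum is at most $K$ in each coordinate. They are sampled independently of the event $T(q)\subseteq S$. Conditional on that event, the exponential Markov inequality bounds the probability of crowding by
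$$n\,e^{(e-1)\varepsilon K-t}\le n\,e^{-t/2}.$$
As in (4), the eligible crowded candidates have expected weight at most $3^nn\,e^{-t/2}$. The true leader is therefore crowded with probability at most
$$\frac{3^nn\,e^{-t/2}}{w_k(\bot)}\le e^{2knH-2^knH/\varepsilon}\le e^{-2^k/\varepsilon}\le\varepsilon2^{-k}.$$
The sum over all stages is at most $\varepsilon$.

*Welfare.* Call the run **successful** if no stage is unstable, no true leader is crowded, and some true leader is a candidate. The last condition fails with probability at most $2\cdot4^{-k^*}\le2^{-k^*}\le36\varepsilon$. So the run is unsuccessful with probability at most $45\varepsilon$.

Define $\lambda=9t_k/K$ if the run is successful and selects its price in stage $k$, and $\lambda=1$ otherwise. Stage $k$ is reached with probability at most $8\cdot4^{-k}$. Hence
$$\mathbb E\lambda\le45\varepsilon+\sum_{k\ge1}8\cdot4^{-k}\cdot18\cdot2^k\varepsilon=189\varepsilon.$$

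In a successful run, (2) shows that every bidder outside $S$ is accepted. Dummies demand no positively priced good, and the sample demands at most $t_k+n$ of each good. By (3), each positively priced good sells at least $K-7t_k-2n\ge(1-\lambda)K$ units. This proves the last two claims of the theorem.

Let $(O_j)$ be an optimal allocation, and let $u_j$ be bidder $j$'s utility in the outcome. In a successful run,
$$\text{welfare}\ \ge\ \sum_{j\notin S}u_j+(1-\lambda)K\sum_ip_i\ \ge\ (1-\lambda)\sum_{j\notin S}V_j(O_j),$$
because $V_j(O_j)\le u_j+p\cdot O_j$. The resulting bound is trivial when $\lambda=1$. Taking expectations, the welfare is at least $(1-\mathbb E\lambda-\varepsilon)\,\mathrm{OPT}\ge(1-200\varepsilon)\,\mathrm{OPT}$. $\square$

Each candidate is determined by $n$ indifferences, each between two bundles of one participant. For fixed $n$, the candidates can therefore be listed with a number of arithmetic operations polynomial in $m$, $K$ and $\Delta$. We do not claim efficiency when $n$ grows.

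## 4 LIMITS OF WELFARE-MAXIMIZING MECHANISMS

### 4.1 The Prices Available to a Bidder

In Algorithm 2, a winner cannot affect the price it faces. A general truthful REFP mechanism need not have this property. The next lemma shows that any influence a winner has amounts to choosing its favorite among several price vectors.

Fix a deterministic truthful REFP mechanism, a bidder, and the reports of the others. Let $u(V)$ be the bidder's utility when it has valuation $V$ and reports truthfully. We use the convention $0\cdot\infty=0$.

**Lemma 4.1.** *Suppose that the report $V$ wins a bundle $x\ne0$ at announced prices $p$. Then there is a vector $\tilde p\in[0,\infty]^n$ such that*

1. *$\tilde p\cdot x=p\cdot x$, and $V$ demands $x$ at $\tilde p$;*
2. *$u(V')\ge\max_z\{V'(z)-\tilde p\cdot z\}$ for every valuation $V'$.*

The proof, given in the appendix, considers a report that is almost indifferent among all bundles on the bidder's menu.

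### 4.2 A Lower Bound

**Theorem 4.2.** *Let $n\ge1$ and $K\ge10^4\cdot4^n$ be integers. There is a market with $n$ goods, depth $K$ and cap $\Delta=32K$ in which every universally truthful REFP mechanism has loss at least $10^{-3}\sqrt{n/K}$.*

*Proof.* Take $m=2K$ bidders, and let $\Lambda=4m$, $\Delta=4\Lambda$ and $N_i=2m\Lambda$. Bidder $j$ has a type $y_j\in\{0,1\}^n$. For each good $i$, it holds campaigns with rewards $1/\Lambda,2/\Lambda,\dots,3$. If $y_{ji}=1$, it holds $\Lambda$ further campaigns for good $i$, each with reward 3.

Draw the profile $Y$ from a Pólya urn: each successive type is chosen with probability proportional to one plus its number of earlier occurrences. This distribution is exchangeable. If $c_j(Y)$ is the number of bidders of type $y_j$, including $j$, then
$$\Pr[Y_{-j}]=\Pr[Y]\cdot\frac{m-1+2^n}{c_j(Y)}.\tag{5}$$

Let $G=(\mathrm{OPT}-\text{welfare})/(n\Lambda)$ and $a=\sqrt{mn}/100$. Then $a\ge2^n$. Suppose that the theorem fails. Since $\mathrm{OPT}\le6mn\Lambda$, some deterministic truthful REFP mechanism has $\mathbb EG\le a$. Fix this mechanism.

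*High welfare requires accurate prices.* For the announced prices $p$, define
$$z_i=(3-p_i)_+,\qquad s_i=\sum_jy_{ji},\qquad d_i=mz_i+s_i-2m.$$
Call a bidder **active** if its utility is positive. Let $\ell$ be the number of inactive bidders, and let $o_i$ be the number of unsold copies of good $i$.

The prices $p_i^*=1+s_i/m\in[1,2]$ are Walrasian, with bidder $j$ buying $\Lambda(2-s_i/m+y_{ji})$ copies of good $i$. Therefore $\mathrm{OPT}-\text{welfare}$ equals $\sum_ip_i^*o_i$ plus the bidders' total shortfall from their maximum utilities at $p^*$.

An inactive bidder either loses or faces prices that are all at least 3. In both cases it serves no campaign with reward below 3. Its shortfall at $p^*$ is thus at least $\sum_{h=1}^{\Lambda-1}h/\Lambda\ge\Lambda/4$ for each good. Hence
$$G\ge\frac\ell4+\frac1n\sum_i\frac{o_i}\Lambda.$$

If $d_i>0$, then $z_i>0$, and every winner buys at least $\Lambda(z_i+y_{ji})$ copies of good $i$. There are at most $\ell$ losers, so feasibility gives $d_i\le4\ell$. If $d_i<0$, then $p_i>0$, and every bidder buys at most $\Lambda(z_i+y_{ji})+1$ copies. This gives $-d_i\le o_i/\Lambda+1/4$. Consequently,
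$$\mathbb E\ell\le4a,\qquad\frac1n\sum_i\mathbb E|d_i|\le16a+\tfrac14.\tag{6}$$

*Every active bidder has an aligned type.* Fix $j$ and $Y_{-j}$, and write $u(y)$ for $j$'s utility with type $y$. Suppose $u(y)>0$. Take $\tilde p$ from Lemma 4.1, and put $\tilde z_i=(3-\tilde p_i)_+$. For every type $y'$, the lemma gives
$$u(y')\ge u(y)+\Lambda\,\tilde z\cdot(y'-y).\tag{7}$$
Some $\tilde p_i$ is below 3, so the lemma also gives $u(y')>0$. Thus whether $j$ is active depends only on $Y_{-j}$.

The same bundle is demanded at $p$ and at $\tilde p$. So no campaign reward lies strictly between $p_i$ and $\tilde p_i$, which implies $|z_i-\tilde z_i|\le1/\Lambda$.

Fix $\zeta\in\mathbb R^n$. Call $j$ **aligned** in $Y$ if, for every good $i$,
$$y_{ji}=0\ \Rightarrow\ d_i\le\zeta_i+\tfrac14,\qquad y_{ji}=1\ \Rightarrow\ d_i\ge\zeta_i+\tfrac34.$$
We claim that if $j$ is active given $Y_{-j}$, then some type makes it aligned. Set
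$$\theta_i=\frac1m\Big(2m+\zeta_i-\sum_{j'\ne j}y_{j'i}\Big),$$
and choose $y$ to maximize $u(y)-\Lambda\,\theta\cdot y$. By (7), $(\tilde z-\theta)\cdot(y'-y)\le0$ for every $y'$. So $\tilde z_i\le\theta_i$ when $y_i=0$, and $\tilde z_i\ge\theta_i$ when $y_i=1$. At the resulting profile, $d_i=m(z_i-\theta_i)+\zeta_i+y_i$. Since $m/\Lambda=1/4$, the claim follows.

*Counting.* Say that $Y$ has a **gap** if $d_i-\zeta_i\in(1/4,3/4)$ for some $i$. A profile with a gap has no aligned bidder. In any profile, all aligned bidders have the same type. By the claim and (5),
$$\begin{aligned}m-\mathbb E\ell&\le\sum_j\sum_Y\Pr[Y_{-j}]\,\mathbf 1[j\text{ aligned in }Y]\\&=(m-1+2^n)\,\mathbb E\sum_j\frac{\mathbf 1[j\text{ aligned}]}{c_j(Y)}\ \le\ (m+a)\big(1-\Pr[\text{gap}]\big).\end{aligned}\tag{8}$$

Now let $R=33a$, and draw the $\zeta_i$ independently and uniformly from $[-R-1,R]$. Let $F$ be the number of goods with $|d_i|\le R$. By (6) and Markov's inequality, $\mathbb EF\ge n/2$. Given $Y$, each of these goods independently creates a gap with probability at least $1/(6R)$. Since $F\le n\le R$,
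$$\Pr[\text{gap}]\ge\frac{\mathbb EF}{12R}\ge\frac n{792a}.$$
Averaging (8) over $\zeta$ and using (6) gives $mn/(792a)\le5a$. This contradicts $mn=10^4a^2$. $\square$

The counting step is similar in spirit to the Brunn–Minkowski bounds for rounding schemes of Vander Woude et al. [2023].

## 5 RESULTS IN TWO SPECIAL CASES

Both cases concern markets with a single good.

### 5.1 Bidders Who Want Two Copies

Theorem 4.2 uses a cap that grows with $K$. The rate $1/\sqrt K$, and the need for randomization, already appear when $\Delta=2$.

**Theorem 5.1.** *Consider one good, cap $\Delta=2$, and $m$ bidders, where $4\mid m$. Let the supply be $3m/2$, so that $K=3m/4$. Every universally truthful REFP mechanism has loss $\Omega(1/\sqrt K)$. Every deterministic truthful REFP mechanism has loss at least $1/10$.*

*Proof.* Bidder $j$ has two campaigns, with rewards 4 and $1+y_j$, where $y_j\in\{0,1\}$. Let $s=\sum_jy_j$. Then $\mathrm{OPT}=9m/2+\min\{s,m/2\}\le5m$.

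Fix a deterministic truthful REFP mechanism, and let $G=\mathrm{OPT}-\text{welfare}$. Let $\chi=1$ if the price exceeds 1, and $\chi=0$ otherwise. As before, let $\ell$ count the inactive bidders, those with zero utility.

With one good, Lemma 4.1 has $\tilde p=p$. So if $j$ is active under one type, it is active under the other, at a price that is no higher. By symmetry the two prices are equal.

Suppose there are $\ell'$ losers. Each loser gives up a reward of 4 and frees one copy, which is worth at most 2 elsewhere. So $G\ge2\ell'$. We deduce three bounds.

* $G\ge\ell/2$. Indeed, either $\ell=\ell'$, or some winner is inactive. In the latter case the price is 4, no second copy is sold, and $G\ge m/2$.
* If $\chi=0$, then $G\ge s-m/2$. Every winner with $y_j=1$ buys two copies, so $m+s-2\ell'\le3m/2$.
* If $\chi=1$, then $G\ge m/2-s$, because welfare is at most $4m+2s$.

Draw the types independently and uniformly. Activity does not depend on a bidder's own type, and an active bidder's type does not affect $\chi$. Therefore
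$$\mathbb E(s-m/2)_+-\mathbb EG\ \le\ \mathbb E[\chi\,(s-m/2)]=\sum_j\mathbb E[\chi\,(y_j-\tfrac12)]\ \le\ \tfrac14\mathbb E\ell\ \le\ \tfrac12\mathbb EG.$$
Since $\mathbb E(s-m/2)_+=\Omega(\sqrt m)$, the first claim follows by averaging over deterministic mechanisms.

For the second claim, we find a profile with $G\ge m/2$. If $\chi=0$ when all types are 1, that profile works. Otherwise take a coordinatewise minimal profile with $\chi=1$. By minimality, every bidder with $y_j=1$ is inactive, and so buys at most one copy. The other bidders also buy at most one, since the price exceeds 1. Welfare is then at most $4m$. $\square$

### 5.2 Envy-Free Losers

If losers must be envy-free too, even **truthfulness in expectation**, which asks only that honest reports maximize expected utility, rules out vanishing loss. Brânzei et al. [2016] study a related conflict for bidders with budgets.

**Theorem 5.2.** *Consider one good, cap $\Delta\ge2$, supply $K\Delta$, and $K\Delta$ bidders. A mechanism that is truthful in expectation and always outputs an EFP cannot guarantee more than a $(1+1/K)/\Delta$ fraction of* OPT.

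*Proof.* Give $K+1$ special bidders the valuation $V(x)=x$. Give every other bidder one campaign with reward $1-\delta$, for a small $\delta>0$. The price is at least 1 almost surely, since otherwise the special bidders would demand more than the supply.

Change the special bidders, one at a time, to $V'(x)=\min\{x,1\}$. We claim that the price remains at least 1 almost surely. Before its change, a special bidder has utility zero. Since $V\ge V'$, reporting $V'$ would give it expected utility at least $\mathbb E(1-p)_+$, where $p$ is the price after the change. Truthfulness forces this quantity to be zero, which proves the claim.

In the final profile only special bidders can win, so welfare is at most $K+1$. But $\mathrm{OPT}\ge(1-\delta)K\Delta$. Let $\delta\to0$. $\square$

## 6 CONCLUSION AND FUTURE DIRECTIONS

Exempting losers from envy-freeness was proposed as a way to make supporting prices exist. In deep markets it also makes one vector of item prices compatible with exact truthfulness and nearly optimal welfare, for arbitrary valuations. For $K\ge10^4\cdot4^n$, the optimal worst-case loss under universal truthfulness lies between $\Omega(\sqrt{n/K})$ and $O(\sqrt{n\log(2n)/K})$.

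Several questions remain. The logarithm comes from the Spread Lemma and may be removable. We do not know the right dependence on $n$ when $K$ is only polynomial in $n$, or whether our rate can be attained in time polynomial in $n$ with demand queries. Our lower bounds on the rate do not cover REFP mechanisms that are only truthful in expectation, or domains in which each bidder has a single size-interchangeable campaign. Finally, the corresponding questions for revenue are not addressed here.

## APPENDIX

### Proof of Lemma 3.3

Let $\Gamma=2^{n+5}$, and note that $\kappa\ge\varepsilon\kappa\ge1$. Independently of $S$, keep each set $T$ in the support of $\mu$ independently with probability
$$\pi_T=\min\{1,\ \Gamma\mu(T)\kappa^{|T|}\}.$$
Give $T$ mass $\nu(T)=\mu(T)/\pi_T$ if it is kept, and mass zero otherwise. Then $\mathbb E\nu(T)=\mu(T)$ and $\nu(T)\le\kappa^{-|T|}$.

For any $J$, the total mass of the sets containing $J$ has mean at most $\kappa^{-|J|}$. Its variance is at most
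$$\sum_{T\supseteq J,\ \pi_T<1}\frac{\mu(T)^2}{\pi_T}\le\frac{\kappa^{-2|J|}}\Gamma.$$
The same bounds hold if one set is omitted.

Call $T$ **overloaded** if, for some $J\subseteq T$, the sets other than $T$ that contain $J$ have total mass above $2\kappa^{-|J|}$. By Chebyshev's inequality and a union bound, this has probability at most $2^n/\Gamma=1/32$. The event is independent of whether $T$ is kept. By Markov's inequality, the overloaded sets have total mass above $1/4$ with probability at most $1/8$.

By Chebyshev's inequality with $J=\emptyset$, the total mass of all sets is below $3/4$ with probability at most $16/\Gamma\le1/4$. So with probability at least $1/2$, the kept sets that are not overloaded have total mass at least $1/2$. Call the thinning **good** in this case.

In a good thinning, restrict $\nu$ to these sets and normalize it. A nonempty $J$ is then contained in the random set with probability at most $2\cdot3\kappa^{-|J|}\le(\kappa/6)^{-|J|}$. The resulting distribution is therefore $(\kappa/6)$-spread.

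The sample $S$ stochastically contains the union of $2k+2$ independent samples, each of rate
$$\frac\varepsilon{2k+2}\ge\frac H{4\kappa}\ge\frac{c_0\ln(2n)}{\kappa/6}.$$
By the Spread Lemma, the probability that the thinning is good and $S$ contains no kept set is at most $4^{-k-1}$.

Call $S$ **deficient** if $\sum_{T\subseteq S}\mu(T)\kappa^{|T|}<1/(4\Gamma)$. A fixed deficient $S$ contains a kept set with probability less than $1/4$. So with probability at least $1/4$, the thinning is good and this $S$ contains no kept set. It follows that $\Pr[S\text{ is deficient}]\le4^{-k}$.

Finally, $\varepsilon^{-|T|}\ge\kappa^{|T|}(\varepsilon\kappa)^{-n}$. This gives the stated bound whenever $S$ is not deficient. $\square$

### Proof of Lemma 4.1

We begin with the standard taxation principle. By truthfulness, all reports that receive the same bundle pay the same amount. Let $\pi(z)$ be the least payment of a report that receives a bundle at least $z$, or $\infty$ if there is no such report. The function $\pi$ is monotone. Also $\pi(0)=0$, since the zero valuation pays nothing in a REFP.

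Truthfulness and monotonicity of valuations imply
$$u(V')=\max_z\{V'(z)-\pi(z)\}.$$
The bundle $z$ that $V'$ receives attains this maximum and costs $\pi(z)$. In particular, $\pi(x)=p\cdot x$.

Take $\eta\in(0,1)$ so small that $1/\eta$ exceeds every finite value of $\pi$, and define
$$V_\eta(z)=(1-\eta)\min\{\pi(z),1/\eta\}+\eta\,(1+\pi(x))\,\mathbf 1[z\ge x].$$
This function is monotone, and it vanishes at 0 because $x\ne0$. The maximum of $V_\eta-\pi$ is $\eta$. It is attained exactly at the bundles $z\ge x$ with $\pi(z)=\pi(x)$.

The report $V_\eta$ therefore wins such a bundle $z$, at some announced prices $p^\eta$. Since winners demand their bundles,
$$p^\eta\cdot x\le p^\eta\cdot z=\pi(x),\qquad p^\eta\cdot w\ge V_\eta(w)-\eta\quad\text{for every bundle }w.$$
Let $\tilde p$ be a limit point of $p^\eta$ in the compact space $[0,\infty]^n$ as $\eta\to0$. Then $\tilde p\cdot w\ge\pi(w)$ for all $w$, with equality at $x$.

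The inequality gives part 2. For part 1, we have $V(x)-\tilde p\cdot x=u(V)$, and by part 2 no bundle gives $V$ higher utility at $\tilde p$. $\square$
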